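# Entangled Quantization: How Far the Errors of Heterogeneous Clients Can Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated quantizers (Suresh et al., 2022) lower the mean square error of an average of $n$ quantized vectors from order $1/n$ to order $1/n^2$ when all clients hold the same vector. Panferov et al. (2024) apply them to MARINA and leave heterogeneous clients open. We determine which error covariances non-communicating clients can achieve on arbitrary inputs. Shared randomness gives no cancellation in the worst case. Shared entanglement does, even though the messages and the server remain classical. For example, $n$ isolated clients can round arbitrary reals to integers, without bias, so that each error and also the sum of all $n$ errors has variance at most $1$. In dimension $d\ge\ln n$, an error covariance $\Sigma$ costs client $i$ exactly $\frac12\log_2(1+(\Sigma^{-1})_{ii})\pm O(1)$ bits per coordinate, and no correlation that respects no-signalling does better. For scalar $b$-bit quantizers with bounded levels and an averaging server, the optimal entangled error is $\Theta(n^{-2+2^{1-b}})$.

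## 1 INTRODUCTION

In distributed training, the messages sent from the clients to the server are often the main cost. We consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$

where client $i$ holds the possibly nonconvex function $f_i$. The goal is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

**Assumption 1.** The $f_i$ are differentiable, $\nabla f$ is $L_-$-Lipschitz, and $\Delta^0=f(x^0)-\inf f$ is finite.

**Assumption 2.** For all $x,y$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2$.

Compressed gradient descent (DCGD; see Alistarh et al., 2017) and MARINA (Gorbunov et al., 2021) repeatedly average quantized vectors $\mathcal Q_i(a_i)$. Their guarantees depend on the mean square error

$$\mathrm{MSE}=\mathbb E\Big\|\frac1n\sum_{i=1}^n\big(\mathcal Q_i(a_i)-a_i\big)\Big\|^2 .$$

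With independent quantizers, the MSE decays as $1/n$. The correlated quantizers (CQ) of Suresh et al. (2022) make the errors cancel and reach $1/n^2$ on equal inputs. Panferov et al. (2024) exploit this in MARINA when the Hessian variance is zero, which forces the compressed vectors to be equal. They ask about heterogeneous clients, and about more general correlated and possibly biased compressors. Behind both lies the question we answer here:

> How far can the quantization errors of clients that do not talk to each other be made to cancel, when their inputs are arbitrary?

Existing correlated schemes need similar inputs. This holds for CQ, for permutation compressors (Szlendak et al., 2021), and for collaborative compressors (Vardhan and Mazumdar, 2026). All of them obtain their correlation from a shared random seed, and in that model the worst-case order $1/n$ cannot be improved at a constant bit rate (Suresh et al., 2017, 2022).

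Clients can also share an entangled state, prepared before the inputs are known. Grover (1997) and Buhrman et al. (1999) use GHZ states so that one bit from each party reveals one bit about a sum. Locating a sum of $n$ bounded numbers to within $O(1)$ in this way takes order $\log n$ bits per party, as classical rounding does. Distributed quantum sensing (Eldredge et al., 2018; Zhuang et al., 2018) reaches error $1/n^2$ for an average of physical signals, but it counts probes or energy rather than message bits. It is the closest precedent for our constructions. Recent work also studies quantum all-reduce (Gragera Garcés and Pira, 2026) and entangled senders for a hidden matching problem (Chakraborty et al., 2026).

**Table 1.** Worst-case MSE for scalar inputs in $[-1,1]$.

| Quantizers | Inputs | Bits per client | MSE | Reference |
|---|---|---|---|---|
| CQ | equal | $1$ | $\le 1/n^2$ | Panferov et al. (2024) |
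| Any classical | arbitrary | $b$, expected | $\ge4^{-b}/(5n)$ | known in order; Appendix B.2 |
| Best entangled, bounded levels | arbitrary | $b$, fixed | $\Theta(n^{-2+2^{1-b}})$ | Theorem 3 |
| Entangled rounding | arbitrary | $<3.5$, expected | $\le1/n^2$ | Corollary 2 |
| Any no-signalling | arbitrary | $b$, expected | $\ge4^{-b}/(5n^2)$ | Appendix B.2 |

## 2 CONTRIBUTIONS

⋄ We characterize, within a factor of $4$ for every $n$, the error covariances of entangled rounding to the integers (Theorem 1). The total error of $n$ clients can be made essentially as small as the error of rounding a single number (Corollary 1).

⋄ For $d\ge\ln n$, we find the cost of every error covariance up to $O(1)$ bits per coordinate (Theorem 2). The converse covers all no-signalling correlations and all decoders. Consequently, the optimal error for any family of weighted sums is given by the factorization norm $\gamma_2$ (Corollary 3).

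⋄ We find the exact exponent of $n$ for entangled $b$-bit quantizers with bounded levels (Theorem 3). The variance of the sum is of order $n,\ n^{1/2},\ n^{1/4},\dots$ for $b=1,2,3,\dots$, whereas classically each added bit only divides it by $4$. With an averaging server, fixed-length messages of $\Theta(\log\log n)$ bits are necessary and sufficient for MSE $1/n^2$ (Corollary 4).

⋄ We obtain the $1/n^2$ compression variance in MARINA with no condition on the Hessian variance (Corollary 5).

## 3 MAIN RESULTS

Throughout, $c$ and $C$ denote positive absolute constants, $\mathrm i=\sqrt{-1}$, and $\preceq$ is the semidefinite order. Proofs are in the appendices.

### 3.1 Three Kinds of Correlation

**Definition 1.** In a *protocol*, everyone sees a random seed $\omega$ that is independent of the inputs. Client $i$ sends one word $M_i$ of a prefix-free code, and the server sees $(\omega,M_1,\dots,M_n)$. We classify protocols by the law of the messages given $\omega$.

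- *Classical:* the $M_i$ are independent, and the law of $M_i$ depends only on $a_i$.
- *Entangled:* there is a unit vector $\psi\in H_1\otimes\dots\otimes H_n$ that does not depend on the inputs. For each $i$ and each input $a$, there are mutually orthogonal projections $\Pi_i^a(M)$ on $H_i$ that sum to the identity. The law is
$$\mathbb P(M_1,\dots,M_n)=\big\|\big(\Pi_1^{a_1}(M_1)\otimes\dots\otimes\Pi_n^{a_n}(M_n)\big)\psi\big\|^2.$$
- *No-signalling:* for each $i$, the joint law of $(M_j)_{j\ne i}$ does not depend on $a_i$.

A *quantizer system* is a protocol in which $\mathcal Q_i(a_i)$ is decoded from $(\omega,M_i)$ alone. It is *individually unbiased* if $\mathbb E\,\mathcal Q_i(a_i)=a_i$ for all $i$.

The Hilbert spaces are separable and all maps are measurable. Mixed states and general measurements give nothing more, by purification and Naimark's theorem. Each of the three classes contains the previous one. No other fact from quantum theory is used.

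### 3.2 Why Entanglement May Help

Say that a system with integer outputs $q_i=\mathcal Q_i(a_i)$ *rounds within* $\Sigma$ if $\mathbb E(q-a)(q-a)^\top\preceq\Sigma$ for every $a\in[0,1)^n$. Independent stochastic rounding rounds within $I/4$, and a seed cannot do much better.

**Proposition 1.** If a classical system rounds within $\Sigma$, then $\Sigma\succeq I/12$.

To cancel errors on all inputs, one would like the error of each client to be the same whatever its input is. For a random variable this is impossible, because $q_i-a_i$ determines $a_i$ modulo $1$. With entanglement the error is an operator, and only its action on $\psi$ matters for the MSE. Operators with disjoint spectra can agree on $\psi$. Below we use $-\mathrm i\,d/d\theta$ on an interval, with boundary conditions that depend on the input, and a state that vanishes at the boundary.

### 3.3 Entangled Rounding

**Definition 2.** A *window* is a real function $\phi$ in the Sobolev space $H^1(\mathbb R^n)$ that has $\|\phi\|_2=1$ and vanishes outside $[-\pi,\pi]^n$. Put $F(\phi)=\int\nabla\phi\,\nabla\phi^\top$. This is one quarter of the Fisher information matrix of the density $\phi^2$.

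> **Algorithm 1: Entangled Rounding (ER)**
> 1. Before the inputs are known, the clients share the state $\phi\in L^2[-\pi,\pi]^{\otimes n}$.
> 2. Client $i$ measures in the orthonormal basis $\{(2\pi)^{-1/2}e^{\mathrm i(q-a_i)\theta}\}_{q\in\mathbb Z}$.
> 3. Client $i$ sends the outcome $q_i\in\mathbb Z$.

For one client, this is phase estimation with a window (Bužek et al., 1999). The fact that band-limiting makes moments independent of the grid offset goes back to Widrow's quantization theorem (Widrow et al., 1996). The next theorem shows that multivariate windows capture all of entangled rounding.

**Theorem 1.**

(a) For every window $\phi$ and every $a\in\mathbb R^n$, ER satisfies $\mathbb Eq=a$ and $\operatorname{Cov}(q)=F(\phi)$.

(b) If any entangled system, biased or not, rounds within $\Sigma$, then some window satisfies $F(\phi)\preceq4\Sigma$.

**Corollary 1.** For every $n$ and $s\in(0,1)$, there is a window such that on all inputs

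$$\operatorname{Var}(q_i)\le\frac1{4s^2}\quad\text{for each }i,\qquad\operatorname{Var}\Big(\sum_{i=1}^nq_i\Big)\le\frac1{4(1-s)^2}.$$

For $s=1/2$, both bounds equal $1$. As $s\to0$, the second tends to $1/4$. At the same grid spacing, this is the constant that Panferov et al. (2024) prove for CQ on equal inputs. Even a central party that sees all the inputs cannot improve it, since an integer random variable with half-integer mean has variance at least $1/4$.

**Corollary 2.** Let $R>0$ be public, and suppose $\frac1n\sum_i\|a_i\|^2\le R^2$, where $a_i\in\mathbb R^d$. Apply ER with $s=1/2$ to each coordinate, on the grid of spacing $R/\sqrt d$. The system is individually unbiased and has $\mathrm{MSE}\le R^2/n^2$. Its expected message length, averaged over the clients, is below $3.5d$ bits.

### 3.4 The Bit Cost of an Error Covariance

In this section the inputs satisfy $\|a_i\|\le\sqrt d$. The *rate* $b_i$ of client $i$ is its worst-case expected message length divided by $d$. A protocol *attains* $\Sigma\succ0$ if the server produces estimates $\hat a_i$ such that, for all inputs and all $u\in\mathbb R^n$,

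$$\frac1d\,\mathbb E\Big\|\sum_iu_i(\hat a_i-a_i)\Big\|^2\le u^\top\Sigma u.$$

**Theorem 2.** Let $\Sigma$ be any positive definite $n\times n$ matrix.

(a) An individually unbiased entangled quantizer system attains $\Sigma$ with
$$b_i\le\tfrac12\log_2\big(1+(\Sigma^{-1})_{ii}\big)+\tfrac12\log_2\big(1+\tfrac{\ln n}d\big)+C\qquad\text{for all }i.$$

(b) Every no-signalling protocol that attains $\Sigma$ has
$$b_i\ge\tfrac12\log_2\big(1+(\Sigma^{-1})_{ii}\big)-2\qquad\text{for all }i.$$

(c) Every classical protocol that attains $\Sigma$ has $\Sigma^{-1}\preceq5\operatorname{diag}(4^{b_1},\dots,4^{b_n})$.

Classical clients must pay for a diagonal matrix that dominates the precision matrix $\Sigma^{-1}$. Entangled clients pay only for its diagonal entries.

Now suppose the server wants the sums $\sum_iW_{ki}a_i$, one for each row $W_k$ of a known matrix $W$. The *risk* is the largest mean square error per coordinate, over rows and inputs. Recall the factorization norm

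$$\gamma_2(W)=\min\Big\{\max_k\|x_k\|\cdot\max_i\|y_i\|:\ W_{ki}=\langle x_k,y_i\rangle\Big\}.$$

**Corollary 3.** Let $d\ge\ln n$, and let all rates be at most $b$, where $b\ge C$. Up to absolute constants, the optimal risk is

$$4^{-b}\max_k\|W_k\|^2\quad\text{(classical)},\qquad\quad4^{-b}\gamma_2(W)^2\quad\text{(entangled or no-signalling)}.$$

Here are three examples at a constant rate.

- For the mean, the two risks are of order $1/n$ and $1/n^2$.
- For all $n$ prefix sums at once, they are of order $n$ and $\log^2n$, since $\gamma_2=\Theta(\log n)$ (Matoušek et al., 2020).
- For sums over overlapping groups, with each client in at most $t$ groups, the entangled risk is $O(t)$ whatever the group sizes.

The same norm approximates hereditary discrepancy, which governs centralized rounding, up to logarithmic factors (Matoušek et al., 2020). A constraint on the diagonal of a precision matrix, and its link to $\gamma_2$, also underlie factorization mechanisms in differential privacy (Edmonds et al., 2020).

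### 3.5 Quantizers with a Fixed Number of Levels

ER uses a variable-length code, whereas CQ uses a fixed number of bits. Let the inputs be scalars in $[-1,1]$. A *$K$-level system* is a quantizer system in which, given $\omega$, each $\mathcal Q_i$ takes values in a set of $K$ levels that does not depend on the inputs. MSE now refers to the worst case over inputs.

**Theorem 3.** Let $K$ be even.

(a) There is an individually unbiased entangled $K$-level system with levels in $[-16K,16K]$ and
$$\mathrm{MSE}\le CK\,n^{-2+2/K}.$$
Its shared state has local dimension at most $K/2$.

(b) Let $\Lambda\ge1$ and $n\ge(CK\Lambda^2)^K$. Every entangled $K$-level system with levels in $[-\Lambda,\Lambda]$, biased or not, has
$$\mathrm{MSE}\ge c\,(K\Lambda)^{-2}\,n^{-2+2/K}.$$

(c) Let $n\ge C^K$. With no bound on the levels, every entangled $K$-level system has $\mathrm{MSE}\ge cK^{-2}n^{-2+1/K}$.

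Taking $K=2^b$ gives the entry in Table 1. In particular, no entangled coupling of one-bit stochastic rounding improves on the order $1/n$. Two bits and one shared qubit per client already give $n^{-3/2}$.

**Corollary 4.** The least $b$ for which an entangled $2^b$-level system has $\mathrm{MSE}\le1/n^2$ is $\Theta(\log\log n)$. For classical systems it is $\frac12\log_2n\pm O(1)$.

### 3.6 Consequences for MARINA and DCGD

Both methods take steps $x^{t+1}=x^t-\gamma g^t$ and output a uniformly random iterate $\hat x$ among the first $T$. DCGD uses $g^t=\frac1n\sum_i\mathcal Q_i(\nabla f_i(x^t))$. MARINA starts from $g^0=\nabla f(x^0)$. With probability $p$ it sets $g^{t+1}=\nabla f(x^{t+1})$, and otherwise

$$g^{t+1}=g^t+\frac1n\sum_i\mathcal Q_i\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big).$$

**Corollary 5.** Let Assumption 1 hold, and use the quantizers of Corollary 2 with a fresh state in each round.

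(a) Under Assumption 2, MARINA with $R=L_+\|x^{t+1}-x^t\|$ reaches accuracy $\varepsilon$ once
$$T\ge\frac{2\Delta^0}{\varepsilon^2}\Big(L_-+\frac{L_+}n\sqrt{\frac{1-p}p}\Big).$$

(b) If $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2$ for all $x$, then DCGD with $R=G$ reaches accuracy $\varepsilon$ once
$$T\ge\frac{4L_-\Delta^0}{\varepsilon^2}\Big(1+\frac{2G^2}{n^2\varepsilon^2}\Big).$$

With classical quantizers at the same rate, the same analyses give $\sqrt n$ in place of $n$.

## 4 CONCLUSIONS AND FUTURE WORK

The cancellation that CQ achieves on equal inputs is available on all inputs, provided the clients share entanglement in place of a seed. In dimension at least $\ln n$, entanglement is within a constant number of bits per coordinate of every no-signalling correlation.

These results are information-theoretic. They assume noiseless states and measurements, and ER uses infinite-dimensional registers. The gain is up to a factor $n$ in variance, or about $\frac12\log_2n$ bits per coordinate.

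Two questions about fixed-length messages remain open. If the levels may grow with $n$, Theorem 3 only places the exponent of the variance of the sum between $1/K$ and $2/K$. Its lower bounds also assume that the server averages separately decoded messages, and we do not know whether a joint decoder can avoid them.

## A ROUNDING IN THE HETEROGENEOUS DATA REGIME

### A.1 Proof of Proposition 1

Draw $a$ uniformly from $[0,1)^n$ and condition on $\omega$. The errors $q_i-a_i$ are independent. Each has a density bounded by $1$, and hence variance at least $1/12$. Their second-moment matrix therefore dominates $I/12$. Averaging over $\omega$ gives the claim. ∎

### A.2 Proof of Theorem 1(a)

We prove a version for general lattices, which is also needed in Appendix B. Write $\mathcal L^*$ for the dual of a lattice $\mathcal L$, and $\partial_u$ for the derivative along $u$.

**Lemma 1.** Let $\mathcal L_1,\dots,\mathcal L_n\subset\mathbb R^d$ be full-rank lattices, and let $D_i$ be the Voronoi cell of $2\pi\mathcal L_i^*$. Let $\phi\in H^1(\mathbb R^{nd})$ be real, have unit $L^2$ norm, and vanish outside $D=\prod_iD_i$. There is an entangled system with outputs $q_i\in\mathcal L_i$ such that, on all inputs, $\mathbb Eq=a$ and $\operatorname{Cov}(q)=\int\nabla\phi\,\nabla\phi^\top$.

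*Proof.* For each $a_i$, the functions $|D_i|^{-1/2}e^{\mathrm i\langle q_i-a_i,\theta_i\rangle}$ with $q_i\in\mathcal L_i$ form an orthonormal basis of $L^2(D_i)$. The clients share $\phi$ and measure in these bases. The outcome $q$ has probability $|c_q(\phi)|^2$, where

$$c_q(g)=|D|^{-1/2}\int g(\theta)\,e^{-\mathrm i\langle q-a,\theta\rangle}\,d\theta.$$

Integration by parts on $\mathbb R^{nd}$ gives $c_q(\partial_u\phi)=\mathrm i\langle u,q-a\rangle c_q(\phi)$. The function $\partial_u\phi$ also vanishes outside $D$, so Parseval's identity gives

$$\mathbb E\langle u,q-a\rangle^2=\|\partial_u\phi\|_2^2,\qquad\mathrm i\,\mathbb E\langle u,q-a\rangle=\int\phi\,\partial_u\phi=0.\qquad∎$$

Theorem 1(a) is the case $\mathcal L_i=\mathbb Z$.

### A.3 Proof of Theorem 1(b)

Merge messages that decode to the same integer, obtaining projections $\Pi_i^a(q)$ for $q\in\mathbb Z$. Every real $z$ is uniquely $q-a$ with $q\in\mathbb Z$ and $a\in[0,1)$. Put $\Pi_i(z)=\Pi_i^a(q)$, and for $z\in\mathbb R^n$ define

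$$G(z)=\big(\Pi_1(z_1)\otimes\dots\otimes\Pi_n(z_n)\big)\psi.$$

To account for the seed, regard $G(z)$ as an element of the Hilbert space of square-integrable functions of $\omega$ with values in $\bigotimes_iH_i$.

For uniform inputs, $\|G(z)\|^2$ is the density of the error vector. By Plancherel's theorem, the unitary Fourier transform $\widehat G$ lies in $H^1$ and satisfies

$$\|\widehat G\|_2=1,\qquad\|\partial_u\widehat G\|_2^2=\int\langle u,z\rangle^2\|G(z)\|^2\,dz\le u^\top\Sigma u.$$

The finite second moment and Cauchy–Schwarz show that $G$ is integrable in $z_i$, as a function with values in $L^2$ of the other variables. The projections of client $i$ sum to the identity, so $\sum_{l\in\mathbb Z}G(z+le_i)$ does not depend on $z_i$. Hence

$$\int_{\mathbb R}G(z)\,e^{-2\pi\mathrm ikz_i}\,dz_i=0\qquad\text{for every integer }k\ne0.$$

Thus $\widehat G$ has zero trace on every hyperplane $\theta_i=2\pi k$ with $k\ne0$.

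These hyperplanes cut $\mathbb R^n$ into boxes with sides $2\pi$ or $4\pi$. The restriction of $\widehat G$ to a box, extended by zero, is still in $H^1$. Translate each restriction into $[-2\pi,2\pi]^n$, call the results $G_1,G_2,\dots$, and put $\phi_0(\theta)=(\sum_j\|G_j(\theta)\|^2)^{1/2}$.

Then $\|\phi_0\|_2=1$. The triangle inequality, applied to difference quotients, gives

$$\|\partial_u\phi_0\|_2^2\le\sum_j\|\partial_uG_j\|_2^2=\|\partial_u\widehat G\|_2^2\le u^\top\Sigma u.$$

The window $\phi(\theta)=2^{n/2}\phi_0(2\theta)$ therefore satisfies $F(\phi)\preceq4\Sigma$. ∎

### A.4 Proof of Corollary 1

Let $\beta_s(x)=(\pi s)^{-1/2}\cos(x/(2s))$ for $|x|\le\pi s$, and $\beta_s(x)=0$ otherwise. Then $\|\beta_s\|_2=1$, $\|\beta_s'\|_2^2=1/(4s^2)$ and $\int\beta_s\beta_s'=0$. Define

$$G(\theta,x)=\beta_{1-s}(x)\prod_{i=1}^n\beta_s(\theta_i-x),\qquad\phi(\theta)=\|G(\theta,\cdot)\|_{L^2(\mathbb R)}.$$

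The function $\phi$ is Lipschitz, has unit norm and vanishes outside $[-\pi,\pi]^n$, so it is a window.

Fix $u\in\mathbb R^n$ and $t\in\mathbb R$. Translation invariance in $x$ and the triangle inequality give

$$|\phi(\theta+hu)-\phi(\theta)|\le\|G(\theta+hu,\cdot+ht)-G(\theta,\cdot)\|_{L^2(\mathbb R)}.$$

It follows that

$$u^\top F(\phi)u\le\|\partial_{(u,t)}G\|_2^2=\frac{t^2}{4(1-s)^2}+\sum_{i=1}^n\frac{(u_i-t)^2}{4s^2}.$$

For the equality, change variables to $x$ and $\theta_i-x$; the cross terms then vanish. Now take $(u,t)=(e_i,0)$ and $(u,t)=(\mathbf 1,1)$, and apply Theorem 1(a). ∎

### A.5 Proof of Corollary 2

Put $h=R/\sqrt d$. Round each coordinate of $a_i/h$ and multiply the result by $h$. Corollary 1 gives $\mathrm{MSE}\le dh^2/n^2=R^2/n^2$.

Encode an integer $q$ in unary with a sign, using $|q|+2$ bits. The average of $\mathbb Eq^2$ over clients and coordinates is at most $R^2/(dh^2)+1=2$. The average expected length is therefore at most $(2+\sqrt2)d<3.5d$. ∎

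## B BIT COMPLEXITY ANALYSIS

### B.1 Proof of Theorem 2(a)

We use a truncated Gaussian window. Gaussian states with a squeezed collective coordinate appear in Zhuang et al. (2018). Here the truncation lets the outcomes lie exactly on a lattice.

**Lemma 2.** Let $J\succ0$ be an $n\times n$ matrix, and put $\rho=\sqrt d+\sqrt{2\ln(16n^2)}+1$. There is a real $\phi\in H^1(\mathbb R^{nd})$ of unit norm, supported in $\{\theta:\|\theta_i\|\le\rho\sqrt{J_{ii}}\text{ for all }i\}$, with $\int\nabla\phi\,\nabla\phi^\top\preceq J^{-1}\otimes I_d$.

*Proof.* Write $|u|_*^2=u^\top(J^{-1}\otimes I_d)u$. Let $g$ be the square root of the density of $N(0,J\otimes I_d)$. Direct differentiation gives $\|\partial_ug\|_2=|u|_*/2$.

Let $\chi(\theta)$ be the number $\rho-\max_i\|\theta_i\|/\sqrt{J_{ii}}$, clipped to $[0,1]$. By Gaussian concentration and a union bound, the set $\{\chi<1\}$ has $g^2$-measure at most $1/(16n)$.

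Almost everywhere outside this set, $\partial_u\chi=0$. On the set, since $J\preceq n\operatorname{diag}(J)$,

$$|\partial_u\chi|^2\le\sum_i\frac{\|u_i\|^2}{J_{ii}}\le n|u|_*^2.$$

Hence $\|\partial_u(g\chi)\|_2\le(\frac12+\frac14)|u|_*$, while $\|g\chi\|_2^2\ge15/16$. Take $\phi=g\chi/\|g\chi\|_2$. ∎

We use the Conway–Thompson theorem (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5) in the following form. There is an absolute $c_0\in(0,1]$ such that every $\mathbb R^d$ contains a lattice $\mathcal L=\mathcal L^*$ with minimum distance at least $c_0\sqrt d$.

**Construction.** Put

$$J=\Sigma^{-1}+I,\qquad h_i=\frac{c_0\sqrt d}{\rho\sqrt{J_{ii}}}\le1,\qquad\mathcal L_i=h_i\mathcal L.$$

The Voronoi cell of $2\pi\mathcal L_i^*$ contains the ball of radius $\pi c_0\sqrt d/h_i\ge\rho\sqrt{J_{ii}}$. Lemmas 1 and 2 therefore give unbiased outputs with covariance at most $J^{-1}\otimes I_d$. Since $J^{-1}\preceq\Sigma$, the system attains $\Sigma$. Since $J^{-1}\preceq I$, we also have $\mathbb E\|q_i\|^2\le2d$.

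**Message length.** Let $Z=\sum_{q\in\mathcal L_i}e^{-\|q\|^2/2}$. By Kraft's inequality, there is a prefix-free code with lengths $\lceil\log_2(Ze^{\|q\|^2/2})\rceil$. Its expected length is at most $\log_2Z+Cd$.

The balls of radius $r=c_0h_i\sqrt d/2$ around the lattice points have disjoint interiors, and each has volume at least $(c_0h_i)^d$. By Jensen's inequality, the average of $e^{-\|x\|^2/2}$ over the ball around $q$ is at least $e^{-\|q\|^2/2-r^2/2}$. Summing over $q$ gives

$$Z\le e^{r^2/2}(2\pi)^{d/2}(c_0h_i)^{-d}.$$

Thus $b_i\le\log_2(1/h_i)+C$. The claim follows from $\rho^2/d\le C(1+(\ln n)/d)$. ∎

**Remark.** For $d=1$, Lemma 2 shows that ER rounds within any $\Sigma$ with $\max_i(\Sigma^{-1})_{ii}\le c/\ln(2n)$. For rounding to the integers, this logarithm is needed in general.

To see this, let the columns of $Y$ form a $\frac12$-net of the unit sphere of $\mathbb R^m$, with $n\le5^m$. For any window, each slice $x\mapsto\phi(\theta+Y^\top x)$ has support of diameter at most $4\pi$. Heisenberg's inequality on the slices gives $\operatorname{tr}(YF(\phi)Y^\top)\ge m^2/(64\pi^2)$. The matrix $\Sigma=2\lambda(I+Y^\top Y)^{-1}$ has $(\Sigma^{-1})_{ii}=1/\lambda$ and $\operatorname{tr}(Y\Sigma Y^\top)\le2\lambda m$. By Theorem 1(b), entangled rounding within $\Sigma$ forces $\lambda\ge c\ln n$.

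### B.2 Proof of Theorem 2(b) and (c)

Draw the $a_i$ independently and uniformly from $[-1,1]^d$. Let $\mathcal M=(\omega,M_1,\dots,M_n)$, and put

$$z_i=a_i-\mathbb E[a_i\mid\mathcal M],\qquad S_{ij}=\tfrac1d\,\mathbb E\langle z_i,z_j\rangle.$$

Conditional expectation minimizes the mean square error. Hence every estimate of $\sum_iu_ia_i$ has worst-case error per coordinate at least $u^\top Su$. In particular, attaining $\Sigma$ implies $S\preceq\Sigma$.

By no-signalling, $a_i$ is independent of $(\omega,a_{-i},M_{-i})$, where the subscript $-i$ omits client $i$. Therefore the mutual information satisfies

$$I(a_i;\mathcal M,a_{-i})=I(a_i;M_i\mid\omega,a_{-i},M_{-i})\le H(M_i\mid\omega)\le b_id.$$

This step is familiar from the study of information causality (Pawłowski et al., 2009).

If $u_i=1$, then $\sum_ju_jz_j$ equals $a_i$ minus a function of $(\mathcal M,a_{-i})$. Its differential entropy is therefore at least $d-b_id$ bits. Since Gaussians maximize entropy for a given second moment, $u^\top Su\ge4^{1-b_i}/(2\pi e)\ge4^{-b_i}/5$. By homogeneity,

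$$u^\top Su\ge\tfrac15\max_i4^{-b_i}u_i^2\qquad\text{for all }u.\tag{2}$$

So $S\succ0$, and the choice $u=S^{-1}e_i$ gives

$$(S^{-1})_{ii}\le5\cdot4^{b_i}.\tag{3}$$

Since $\Sigma^{-1}\preceq S^{-1}$, we obtain $1+(\Sigma^{-1})_{ii}\le6\cdot4^{b_i}$. This proves (b).

In a classical protocol, the pairs $(a_i,M_i)$ are independent given $\omega$. The $a_i$ are then independent given $\mathcal M$, so $S$ is diagonal. Now (2) gives

$$u^\top Su\ge\tfrac15\sum_i4^{-b_i}u_i^2,\tag{4}$$

which proves (c). Taking $u=\mathbf 1/n$ in (2) and (4) gives the corresponding lower bounds in Table 1. ∎

### B.3 Proof of Corollary 3

**Lower bounds.** The risk is at least $\max_k(WSW^\top)_{kk}$. The classical bound follows from (4). The factorization $W=(WS^{1/2})S^{-1/2}$ and (3) give

$$\gamma_2(W)^2\le5\cdot4^b\max_k(WSW^\top)_{kk},$$

which is the no-signalling bound.

**Entangled upper bound.** Write $W=XY$, where the columns of $Y$ have norm at most $1$ and the rows of $X$ have norm at most $\gamma_2(W)$. Take $\Sigma^{-1}=c\,4^b(I+Y^\top Y)$. For small enough $c$ and large enough $b$, Theorem 2(a) attains $\Sigma$ at rate at most $b$. Since $Y\Sigma Y^\top\preceq c^{-1}4^{-b}I$, the risk is at most $c^{-1}4^{-b}\gamma_2(W)^2$.

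**Classical upper bound.** Use independent stochastic rounding to $h\mathbb Z^d$ with $h\le1$, which attains $h^2I/4$. The code of Section B.1 has $Z\le(1+\sqrt{2\pi}/h)^d$, and hence rate at most $\log_2(1/h)+C$. Choose $h$ of order $2^{-b}$. ∎

## C ANALYSIS OF $K$-LEVEL QUANTIZERS

Throughout this appendix, $K=2m$.

### C.1 Proof of Theorem 3(a)

**Step 1: errors whose first $K-1$ moments do not depend on the input.** Let $\mathrm{He}_k$ be the monic Hermite polynomials, which are orthogonal for $N(0,1)$, and put $h_k=\mathrm{He}_k/\sqrt{k!}$. We use three standard facts.

- For $k\le K$, the zeros of $\mathrm{He}_k$ lie in $[-2\sqrt K,2\sqrt K]$.
- The zeros $x_1,\dots,x_K$ of $\mathrm{He}_K$ carry positive weights $w_j$ that integrate polynomials of degree at most $2K-1$ exactly against $N(0,1)$.
- The mean of $\mathrm{He}_k$ under $N(\alpha,1)$ is $\alpha^k$.

Put $\sigma=8\sqrt K$ and take the levels to be $\sigma x_j$. For an input $a\in[-1,1]$, set $\alpha=a/\sigma$ and

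$$p_a(j)=w_j\sum_{k=0}^{K-1}\mathrm{He}_k(x_j)\frac{\alpha^k}{k!}.$$

Since $|\mathrm{He}_k(x_j)\alpha^k|\le2^{-k}$, we have $p_a(j)\ge(2-\sqrt e)w_j>0$. Exactness of the quadrature gives $\sum_jp_a(j)\mathrm{He}_k(x_j)=\alpha^k$ for $k<K$. So $p_a$ is a probability distribution, and under it $\xi=x_j-\alpha$ has the standard Gaussian moments up to order $2m-1$. The quantization error is $\sigma\xi$.

**Step 2: the measurement.** Let $e_0,\dots,e_{m-1}$ be the standard basis of $\mathbb C^m$. By Step 1, the map $V_a:e_k\mapsto h_k(\xi)$ is an isometry into $L^2(p_a)$, which we identify with $\mathbb C^K$ through multiplication by $\sqrt{p_a}$. The client applies $V_a$, extended to a unitary of $\mathbb C^K$, and measures $j$.

Let $X$ be the symmetric $m\times m$ tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. The Hermite recurrence gives

$$\xi\,V_av=V_aXv+\langle e_{m-1},v\rangle\,r_a,\qquad r_a=\sqrt m\,h_m(\xi).$$

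For $k<m$, the product $h_mh_k$ has degree at most $2m-1$. Hence $r_a$ is orthogonal to the range of $V_a$. Also $|\mathrm{He}_m(\xi)|\le(5\sqrt K)^m$, so $\|r_a\|^2\le m(50m)^m/m!\le300^m$.

Let $X_i$ denote $X$ acting on factor $i$, and let $P_i$ project factor $i$ onto $e_{m-1}$. By orthogonality, every shared unit vector $\psi\in(\mathbb C^m)^{\otimes n}$ satisfies

$$\mathbb E\xi_i=\langle\psi,X_i\psi\rangle,\qquad\mathbb E\Big(\sum_i\xi_i\Big)^2=\Big\|\sum_iX_i\psi\Big\|^2+\sum_i\|r_{a_i}\|^2\,\|P_i\psi\|^2.\tag{5}$$

**Step 3: the state.** For $0<\tau\le1/2$, put

$$v_t=e^{\mathrm itX}e_0,\qquad\beta(t)=\cos\frac{\pi t}{2\tau},\qquad\Psi=\int_{-\tau}^\tau\beta(t)\,v_t^{\otimes n}\,dt.$$

The matrix $\operatorname{diag}((-1)^k)$ fixes $e_0$ and anticommutes with $X$. Its $n$-th tensor power therefore fixes $\Psi$, so $\langle\Psi,X_i\Psi\rangle=0$. For the same reason, $\kappa(t)=\langle e_0,v_t\rangle$ equals $\langle e_0,\cos(tX)e_0\rangle$. Since $\|Xe_0\|\le1$, we get $\kappa(t)\ge1-t^2/2\ge1/2$ for $|t|\le1$.

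Define $g(t)=\int_{-\tau}^\tau\beta(s)\kappa(t-s)^n\,ds$, which is positive on $[-\tau,\tau]$. Then $\|\Psi\|^2=\int_{-\tau}^\tau\beta g>0$. We take $\psi=\Psi/\|\Psi\|$. By (5), the system is individually unbiased.

**Step 4: the variance.** Integration by parts gives $\sum_iX_i\Psi=\mathrm i\int\beta'(t)v_t^{\otimes n}\,dt$. Hence

$$\Big\|\sum_iX_i\Psi\Big\|^2=\int_{-\tau}^\tau\beta'g'=[\beta'g]_{-\tau}^\tau+\frac{\pi^2}{4\tau^2}\int_{-\tau}^\tau\beta g\le\frac{\pi^2}{4\tau^2}\|\Psi\|^2,$$

because the boundary term is negative.

Next, $\langle e_{m-1},X^ke_0\rangle=0$ for $k<m-1$, and $\|X\|\le2\sqrt m$. For $|t|\le\tau$, Taylor's formula and the bound $m^{m-1}/(m-1)!\le e^{m-1}$ give

$$|\langle e_{m-1},v_t\rangle|^2\le\frac{(4m\tau^2)^{m-1}}{((m-1)!)^2}\le(11\tau^2)^{m-1}.$$

Using $\kappa^{n-1}\le2\kappa^n$ on $[-1,1]$, we obtain

$$\|P_i\Psi\|^2\le(11\tau^2)^{m-1}\iint\beta(t)\beta(s)\kappa(t-s)^{n-1}\,ds\,dt\le2(11\tau^2)^{m-1}\|\Psi\|^2.$$

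Substituting into (5) gives

$$\mathbb E\Big(\sum_i\xi_i\Big)^2\le\frac1{\tau^2}\Big(\frac{\pi^2}4+n(3300\,\tau^2)^m\Big).$$

Choose $\tau^2=n^{-1/m}/3300$ and multiply by $\sigma^2/n^2=64K/n^2$. ∎

### C.2 Proof of Theorem 3(b) and (c)

A small total error makes $\psi$ almost fixed by a tensor product of contractions. We show that a power of each factor has norm strictly below $1$, and that these losses accumulate over the clients. The local estimate is in the spirit of short-time hypocoercivity bounds (Achleitner et al., 2023).

Let $\mathcal A=\{-1+2j/K:0\le j\le K\}$.

**Lemma 3.** For $a\in\mathcal A$, let $Q_a=\sum_{j=1}^Kl_j\Pi^a(j)$, where the $l_j$ are real and the $\Pi^a(j)$ are mutually orthogonal projections summing to the identity. For $0<\theta\le1$, put

$$U_a=e^{\mathrm i\theta(Q_a-a)},\qquad T=\frac1{K+1}\sum_{a\in\mathcal A}U_a.$$

(i) We always have $\|T^K\|^2\le1-(\theta/100)^{2K}$.

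(ii) If $\Lambda\ge1$, all $|l_j|\le\Lambda$, and $\theta\le1/(2K\Lambda)$, then $\|T^m\|^2\le1-(\theta/(4000\Lambda))^K$.

*Proof.* Let $r=K$ in case (i) and $r=m$ in case (ii). Fix a unit vector $v$ and put $\delta^2=1-\|T^rv\|^2$. We must bound $\delta$ from below.

For every vector $y$, the average of $\|(U_a-T)y\|^2$ over $\mathcal A$ equals $\|y\|^2-\|Ty\|^2$. Hence $\|(U_a-T)T^kv\|\le\sqrt{K+1}\,\delta$ for $k<r$. Telescoping gives

$$\|(U_a^k-T^k)v\|\le r\sqrt{K+1}\,\delta\le4^r\delta\qquad(k\le r).$$

Put $\zeta_a=e^{\mathrm i\theta a}$. If $P$ is monic of degree $r$ with all its zeros on the unit circle, the moduli of its coefficients sum to at most $2^r$. Therefore

$$\|P(\zeta_aU_a)v-P(\zeta_aT)v\|\le\eta,\qquad\text{where }\eta=8^r\delta.\tag{6}$$

We also need an interpolation bound. Since $|\zeta_a-\zeta_{a'}|\ge\theta|a-a'|/2$, Lagrange's formula shows that a scalar or vector polynomial $g$ of degree at most $K$ satisfies

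$$\|\text{coefficient of }\zeta^K\text{ in }g\|\le\sum_{j=0}^K\frac{(K/\theta)^K}{j!\,(K-j)!}\,\max_a\|g(\zeta_a)\|\le\Big(\frac6\theta\Big)^K\max_a\|g(\zeta_a)\|.\tag{7}$$

*Case (i).* Take $P(z)=\prod_{j=1}^K(z-e^{\mathrm i\theta l_j})$. Since $\zeta_aU_a=e^{\mathrm i\theta Q_a}$, we have $P(\zeta_aU_a)=0$. Applying (6) and (7) to $g(\zeta)=P(\zeta T)v$ gives $\|T^Kv\|\le(48/\theta)^K\delta$. If $\|T^Kv\|\ge1/2$, this yields $\delta\ge(\theta/100)^K$. Otherwise $\delta^2\ge3/4$, and the same bound holds.

*Case (ii).* Split the levels into two halves:

$$P(z)=\prod_{j\le m}(z-e^{\mathrm i\theta l_j}),\qquad\tilde P(z)=\prod_{j>m}(z-e^{\mathrm i\theta l_j}).$$

The vectors $P(\zeta_aU_a)v$ and $\tilde P(\zeta_aU_a)v$ are orthogonal, because they are supported on complementary sets of outcomes. Each has norm at most $\mu=(2\theta\Lambda)^m$.

We take inner products to be conjugate-linear in the first argument. On the unit circle,

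$$g(\zeta)=\zeta^m\langle P(\zeta T)v,\tilde P(\zeta T)v\rangle$$

agrees with a polynomial of degree at most $K$. By (6), $|g(\zeta_a)|\le2\eta\mu+\eta^2$. Since $\|T-I\|\le2\theta\Lambda$, the coefficient of $\zeta^K$ has modulus $|\langle v,T^mv\rangle|\ge1-K\theta\Lambda\ge1/2$. So (7) gives

$$\tfrac12\le(6/\theta)^{2m}(2\eta\mu+\eta^2).$$

If $\eta\le\mu$, this yields $\eta\ge\frac16(\theta/(72\Lambda))^m$. If $\eta>\mu$, the same bound is immediate. Dividing by $8^m$ gives $\delta\ge(\theta/(4000\Lambda))^m$. ∎

We now prove the theorem. Draw the inputs independently and uniformly from $\mathcal A$. Fix a value of $\omega$ for which the second moment of the total error, averaged over these inputs, is at most $V=n^2\,\mathrm{MSE}$.

Let $Q_{i,a}$ and $T_i$ be the operators of Lemma 3 for client $i$, and put $\mathcal E(a)=\sum_i(Q_{i,a_i}-a_i)$. Then

$$\mathbb E_a\|\mathcal E(a)\psi\|^2\le V,\qquad\mathcal T:=T_1\otimes\dots\otimes T_n=\mathbb E_a\,e^{\mathrm i\theta\mathcal E(a)}.$$

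Hence $\|\mathcal T\psi-\psi\|\le\theta\sqrt V$. Since $\mathcal T$ is a contraction,

$$1-r\theta\sqrt V\le\|\mathcal T^r\psi\|\le\prod_{i=1}^n\|T_i^r\|.\tag{8}$$

For (b), take $r=m$ and $\theta=4000\Lambda\,n^{-1/K}$. For (c), take $r=K$ and $\theta=100\,n^{-1/(2K)}$. In both cases, the hypothesis on $n$ makes $\theta$ admissible in Lemma 3, which gives $\|T_i^r\|^2\le1-1/n$. The right side of (8) is then at most $e^{-1/2}<2/3$. Thus $V\ge(3r\theta)^{-2}$, which gives both claims. ∎

### C.3 Proof of Corollary 4

Suppose an entangled $K$-level system has $\mathrm{MSE}\le1/n^2$. By Theorem 3(c), either $n<C^K$ or $n^{1/K}\le K^2/c$. In both cases $K=\Omega(\log n/\log\log n)$.

Conversely, take an even $K=\Theta(\log n)$ with $n^{2/K}\le4$, and split $[-1,1]$ into $N$ equal intervals. Each client names its interval and applies Theorem 3(a) to its rescaled position in that interval. This gives $NK$ levels and $\mathrm{MSE}\le4CK/(Nn)^2$. Hence $N=O(\sqrt K)$ suffices, and the message has $O(\log\log n)$ bits.

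The classical statement follows from (4) and independent stochastic rounding. ∎

## D ANALYSIS OF MARINA AND DCGD

### D.1 Proof of Corollary 5

(a) Put $e_t=\|g^t-\nabla f(x^t)\|^2$ and $d_t=\|x^{t+1}-x^t\|^2$. All parties know $R=L_+\sqrt{d_t}$, and Assumption 2 is the hypothesis of Corollary 2. If $R=0$, all the gradient differences vanish and nothing is sent. Conditional unbiasedness gives

$$\mathbb Ee_{t+1}\le(1-p)\Big(\mathbb Ee_t+\frac{L_+^2}{n^2}\mathbb Ed_t\Big).$$

The rest is the argument of Gorbunov et al. (2021). Smoothness gives the descent inequality (Li et al., 2021)

$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac{L_-}2\Big)d_t+\frac\gamma2e_t.$$

Put

$$\Phi^t=f(x^t)-\inf f+\frac\gamma{2p}e_t,\qquad\gamma=\Big(L_-+\frac{L_+}n\sqrt{\frac{1-p}p}\Big)^{-1}.$$

With this stepsize, the total coefficient of $\mathbb Ed_t$ is nonpositive, so $\mathbb E\Phi^{t+1}\le\mathbb E\Phi^t-\frac\gamma2\mathbb E\|\nabla f(x^t)\|^2$. Summing over $t$ gives $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta^0/(\gamma T)$.

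(b) The estimate $g^t$ is conditionally unbiased with variance at most $G^2/n^2$. For $\gamma\le1/L_-$, smoothness and summation give

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta^0}{\gamma T}+\frac{\gamma L_-G^2}{n^2}.$$

Take $\gamma^{-1}=L_-\big(1+2G^2/(n^2\varepsilon^2)\big)$. For the stated $T$, each term is at most $\varepsilon^2/2$. ∎
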